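# Under-Counted Tensor Completion without Attributes: Recovering Low-Rank Factors from Odds Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect detection thins count data in ecology and epidemiology. Existing guarantees for recovering a low-rank model of the true counts need either observed attributes that determine the detection probabilities, or similar detection probabilities on most entries. This work needs neither. The detection probability may be any product of unknown factors that each ignore one mode, such as $a_{ij}b_{jk}c_{ik}$. For an order-$K$ tensor of side $I$, this allows about $KI^{K-1}$ free parameters.

We prove that the latent factors are still recoverable, up to unavoidable scalings. First, generic factors are identifiable up to rank $(1-O(1/I))I^{K-1}/K$, which is asymptotically the limit under perfect detection. Second, at fixed rank, $O(I)$ under-counted entries give any prescribed accuracy. Third, for $K=3$ and random nonnegative factors, a polynomial-time algorithm succeeds at ranks as large as a small power of $I$.

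## 1. Introduction

*Under-counted tensor completion* (UC-TC) estimates a low-rank tensor of expected counts from a few entries, each of which records only some of the events that occurred. The data reveal the product of abundance and detection. The basic question is when this product can be separated.

Detection often has several stages. A pollinator's visit to a plant is recorded only if the observer watches that plant, recognizes that pollinator, and can see that pollinator on that plant. Each stage depends on two of the three indices (plant, pollinator, observer). None need be described by recorded attributes. We show that the separation is possible even when every stage is arbitrary.

### 1.1. Prior Work and Challenges

Fu et al. (2021) proposed a Poisson-Binomial matrix model whose detection probabilities are linear in observed attributes; see also Zhang et al. (2026). Ibrahim et al. (2023) treated tensors and neural detection functions. They proved recovery up to a global scale when a random subset of entries has similar attributes, and they left attribute-free recovery open. For matrices, Nguyen et al. (2025) removed the attributes by assuming that a large proportion of entries have similar detection probabilities.

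Our model is also a latent class model whose items interact directly, with the interactions shared by all classes (Hagenaars, 1988). The method of Allman et al. (2009) applies the theorem of Kruskal (1977) to three conditionally independent blocks. Stanghellini and Vantaggi (2013) allow class-specific interactions, but their local identifiability criterion needs missing edges among the observed variables. Our model has neither independent blocks nor missing edges.

**Challenges.** Detection can destroy the low rank of every slice and unfolding. Its parameters can far outnumber the samples. Taking logarithms turns detection into a linear nuisance, but destroys the low rank of the abundance tensor.

### 1.2. Contributions

**An Asymptotically Sharp Rank Threshold.** The highest-order odds ratios of a generic tensor determine its factors for almost the whole range of ranks allowed by parameter counting (Theorem 4.3).

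**Recovery from Linearly Many Entries.** At fixed rank, a least squares criterion recovers the factors from $O(I)$ samples, without estimating the detection parameters (Theorem 4.4).

**A Polynomial-Time Algorithm.** For third-order tensors with random factors of growing rank, we give an algorithm that converges to the exact factors on noiseless data. It also tolerates Poisson noise and missing entries (Theorem 5.1).

## 2. Background

### 2.1. Tensors and Odds Ratios

Let $K\ge3$. We view a tensor as a function on $[I]^K$. Products and logarithms act entrywise. Inner products and norms of vectors and tensors are *averages* over their indices.

Let $E_k$ average over mode $k$, and put $\Pi=\prod_k(\mathrm{Id}-E_k)$. This is an orthogonal projection. Its kernel consists of the sums of tensors that each ignore a mode. Two cells $\mathbf i,\mathbf j$ span a cube, whose mixed difference is

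$$\Delta_{\mathbf i,\mathbf j}X=\sum_{S\subseteq[K]}(-1)^{|S|}X(\mathbf j_S,\mathbf i_{S^c}).$$

For independent uniform cells,

$$\mathbb E(\Delta_{\mathbf i,\mathbf j}X)^2=2^K\|\Pi X\|^2.\tag{1}$$

The *odds ratios* of a zero-free tensor are the products $\prod_S X(\mathbf j_S,\mathbf i_{S^c})^{(-1)^{|S|}}$ (Bartlett, 1935). Two positive tensors have the same odds ratios exactly when their logarithms have the same image under $\Pi$.

### 2.2. Low-Rank Count Tensors

Given factor matrices $U=(U_1,\dots,U_K)$ of size $I\times F$, write

$$R_f(\mathbf i)=\prod_kU_k(i_k,f),\qquad \Lambda(U)=\sum_fR_f .$$

In the Poisson-Binomial model, the true count at cell $\mathbf i$ is Poisson with mean $\lambda_{\mathbf i}=\Lambda(U)(\mathbf i)$. Each event is detected with some probability $p$. The observed count is therefore Poisson with mean $\lambda_{\mathbf i}p$.

## 3. Problem Formulation

### 3.1. Generative Model

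Let $U\ge0$ and $F\geq2$. We observe $T$ independent pairs $(\mathbf i_t,Y_t)$, where $\mathbf i_t$ is uniform and

$$n_t\sim\mathsf{Poisson}(\lambda_{\mathbf i_t}),\qquad p_t=g_t\prod_{k=1}^KA_k(\mathbf i_t),\qquad Y_t\sim\mathsf{Binomial}(n_t,p_t).\tag{2}$$

Each $A_k:[I]^K\to(0,1]$ ignores mode $k$. It is otherwise arbitrary and may depend on $U$. The $g_t\in(0,1]$ are unobserved, i.i.d., and independent of the cells and true counts.

Taking $A_k\equiv1$ and $g_t=g(\mathbf z_t)$ gives the model of Ibrahim et al. (2023) with i.i.d. attributes $\mathbf z_t$, now hidden. The mean tensor $M(\mathbf i)=\mathbb E[Y_t\mid\mathbf i_t=\mathbf i]$ has the same odds ratios as $\Lambda$.

**Definition 3.1.** We write $U'\sim U$ if $R'_{\sigma(f)}=D\,R_f$ for all $f$, for some permutation $\sigma$ and some zero-free rank-one tensor $D$.

This is the usual ambiguity of tensor decomposition together with row scalings. It is unavoidable, since a positive $D$ can be absorbed into the $A_k$, up to a constant. Known one-way totals of $\Lambda$ would determine $D$ (Franklin and Lorenz, 1989). If $\sum_k\log A_k$ has constant one-way averages, then $M$ determines $D$ up to a global scale.

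### 3.2. Odds Ratio-Based UC-TC

For statements about samples, assume $\lambda_{\mathbf i_t}p_t\in[\mu_-,\mu_+]$ with $\mu_->0$. Let $B\ge1$. Call $\psi:\mathbb Z_+\to[-B,B]$ a *$(B,\varepsilon)$-transform* if, for some constant $c_\psi$,

$$|\mathbb E\psi(\mathsf{Poisson}(\mu))-\log\mu-c_\psi|\le\varepsilon\quad\text{for all }\mu\in[\mu_-,\mu_+].$$

**Lemma 3.2.** For every $\varepsilon>0$, such a transform exists with $B$ depending only on $\varepsilon,\mu_-,\mu_+$. If $\mu_-\ge1$, one exists with $B\le C+\log(\mu_+/\mu_-)$ and $\varepsilon\le Ce^{-c\mu_-}$, where $C,c>0$ are absolute.

Put $Z=(I^K/T)\sum_t\psi(Y_t)\mathbf 1_{\mathbf i_t}$. By (2),

$$\Pi\,\mathbb EZ=\Pi\log\Lambda+\Pi e,\qquad\|e\|_\infty\le\varepsilon.\tag{3}$$

Our criterion is

$$\underset{U'}{\text{minimize}}\quad\|\Pi(Z-\log\Lambda(U'))\|.\tag{4}$$

## 4. Recoverability Analysis

### 4.1. Analysis Setup

**Definition 4.1.** $U$ is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $U$ is generic.

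Let $\mathbb H=\{s\in\mathbb R^F:\sum_fs_f=0\}$. For positive $U$, let $\theta_k(i)$ be the orthogonal projection of $\log U_k(i,:)$ onto $\mathbb H$. Put

$$\Theta(\mathbf i)=\sum_k\theta_k(i_k),\qquad \ell(s)=\log\sum_fe^{s_f}.$$

Then $\Pi\log\Lambda=\Pi\ell(\Theta)$. The loss $d(U,U')=\min_\sigma\|\Theta-\sigma\Theta'\|$ vanishes exactly when $U'\sim U$.

**Assumption 4.2 (Scattered Rows).** The $\theta_k(i)$ are independent with laws $\mathcal D_k$. Each support has nonempty interior in $\mathbb H$ and lies in the ball $\{|s|\le\rho\}$.

### 4.2. Main Results

Let $D_m=K(m-1)+1$, the dimension of the cone of rank-one tensors of side $m$.

**Theorem 4.3.** Let $m=I-3\ge1$.

(a) Suppose that

$$F-1\le\min\Big\{\frac{m^K}{D_m}-D_m,\ \Big\lfloor\frac{m-1}2\Big\rfloor(m-1)^{K-2}\Big\}.\tag{5}$$

Let $U$ be generic, and let $U'$ be any complex factors with $F$ columns. If $\Lambda(U')$ is zero-free and has the same odds ratios as $\Lambda(U)$, then $U'\sim U$. In particular, $M$ determines $U$ up to equivalence, for every choice of the $A_k$.

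(b) If $(F-1)D_I>(I-1)^K$, then for almost every positive $U$, a continuum of inequivalent positive factors explains the same $M$.

For fixed $K$, both thresholds are $(1+O(1/I))I^{K-1}/K$. So is the parameter-count limit $I^K/D_I$ for ordinary tensor decomposition. Arbitrary detection factors therefore cost nothing in rank, to leading order.

Genericity cannot be replaced by a condition on Kruskal ranks. Take distinct positive $\alpha_f$, distinct positive points $x_i<y_j<z_k$, and $h(t)=\sum_f(t+\alpha_f)^{-1}$. The tensor

$$\lambda_{ijk}=\sum_f\frac1{(x_i+\alpha_f)(y_j+\alpha_f)(z_k+\alpha_f)}$$

has Cauchy factors, all of whose minors are nonzero. It is also the second divided difference of $h$. Multiplying by $(y_j-x_i)(z_k-x_i)(z_k-y_j)$ preserves its odds ratios and gives the determinant with rows $(1,t,h(t))$, for $t=x_i,y_j,z_k$. That tensor has rank at most six, however large $F$ is.

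**Theorem 4.4.** Suppose that Assumption 4.2 holds and $T\ge I$. Let $\widehat U$ solve (4) over positive factors with all $|\theta'_k(i)|\le\rho$. With probability at least $1-Ce^{-cI}$,

$$d(\widehat U,U)\le C\Big(B\sqrt{I/T}+\varepsilon\Big),$$

where $C,c>0$ depend only on $K,F,\rho$ and the $\mathcal D_k$.

By Lemma 3.2, $O(I)$ samples give any prescribed accuracy, even when the mean counts stay bounded. This order is necessary, since most indices never appear in $o(I)$ samples.

## 5. Algorithm Design

Let $K=3$. Write the columns as $\bar u_f+x_f$, $\bar v_f+y_f$ and $\bar w_f+z_f$. Here $x_f,y_f,z_f$ are mean-zero functions of the first, second and third index. Collect these vectors and means in a parameter $\omega$, and define

$$G=\frac1F\sum_fx_fy_fz_f,\qquad S=G+\frac1F\sum_f(\bar w_fx_fy_f+\bar v_fx_fz_f+\bar u_fy_fz_f),$$

$$\Psi(\omega)=\Pi\log(1+S).$$

When its rows are scaled so that all one-way averages equal one, the true tensor has the form $1+S$. The linear term of $\Pi\log(1+S)$ is $G$, which reveals the centered vectors. The means first appear in the quadratic term, and we extract them from there.

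Call $\omega'$ *$L$-close* to $\omega$ if

$$\max_f\|x'_f-x_f\|\le\frac L{\sqrt F},\qquad \max_i\sum_f(x'_f(i)-x_f(i))^2\le L^2,\qquad\sum_f(\bar u'_f-\bar u_f)^2\le L^2,\tag{6}$$

and likewise in the other modes.

Split the sample into three equal batches, and let $H_1,H_2,H_3$ be their tensors $\Pi Z$. If $M$ is given, use $\Pi\log M$ for all three and for $\widetilde H$ below.

**Step 1 (Denoising).** Truncate the first unfolding of $H_1$ to rank $(F+1)^4$ and apply $\Pi$. Call the result $\widetilde H$.

**Step 2 (Directions).** Repeat the following trial $F^{C}$ times.

1. Contract the third mode of $\widetilde H$ with a standard Gaussian vector. Take the top singular pair $(\alpha,\beta)$, and let $\gamma$ be $\widetilde H(\alpha,\beta,\cdot)$ normalized.
2. Run $\lceil\log_2F\rceil$ rounds of alternating normalized contractions, updating $\gamma$ last.
3. With $s=F\widetilde H(\alpha,\beta,\gamma)$, accept if $s\ge1/\log I$ and $\|F\widetilde H(\cdot,\cdot,\gamma)-s\,\alpha\beta\|_{\rm op}\le(\log I)^2/\sqrt F$.

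Keep a maximal family $(\alpha_f,\beta_f,\gamma_f)$ of accepted triples with $|\langle\alpha_f,\alpha_g\rangle|\le1/2$ for $f\ne g$. The random contraction follows Ma et al. (2016), and the power iteration follows Anandkumar et al. (2014).

**Step 3 (Rows and Means).** Set $x_f^0=FH_2(\cdot,\beta_f,\gamma_f)$. Let $y_f^0$ and $z_f^0$ be $H_2(\alpha_f,\cdot,\gamma_f)$ and $H_2(\alpha_f,\beta_f,\cdot)$, normalized to unit norm. Form $G^0$ from these vectors and set

$$\bar w_g^0=-\frac{F^3\,\langle\widetilde H-G^0,\ G^0x_g^0y_g^0\rangle}{\|x_g^0y_g^0\|^2\sum_{f\ne g}\|x_f^0\|^2}.\tag{7}$$

Define $\bar v_g^0$ and $\bar u_g^0$ by replacing $x_g^0y_g^0$ with $x_g^0z_g^0$ and $y_g^0z_g^0$. This gives $\omega^0$.

**Step 4 (Refinement).** Let $J_0$ be the derivative of $\Psi$ at $\omega^0$, and let $L$ be a sufficiently large fixed power of $\log I$. Let $\mathcal C$ be the convex set of parameters that are $L$-close to $\omega^0$ and satisfy $\langle y_f,y_f^0\rangle=\langle z_f,z_f^0\rangle=1$ for all $f$. Iterate

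$$\omega^{t+1}\in\arg\min_{\omega\in\mathcal C}\|H_3-\Psi(\omega^t)-J_0(\omega-\omega^t)\|.\tag{8}$$

Output the factors $\widehat U$ obtained by adding the means to the centered vectors.

**Theorem 5.1.** Let the entries of $U_1,U_2,U_3$ be independent and lie in $[0,1]$. Within each column, let them share an unknown law of variance at least $\nu>0$. There are $C,c>0$, depending only on $\nu$, such that the following holds for $I\ge C$ and $(\log I)^C\le F\le I^c$.

Set $\eta=0$ if $M$ is given. Otherwise assume $T\ge B^2F^9I^2$ and $\varepsilon\le F^{-2}$, and set $\eta=B\sqrt{IF/T}+\varepsilon$. With probability at least $0.9$, there are real factors $U^*\sim U$, with column norms in $[c,C]$, such that after $t$ iterations

$$\Big(\frac1F\sum_{k,f}\|\widehat U_k(:,f)-U_k^*(:,f)\|^2\Big)^{1/2}\le CF\,(2^{-t}+\eta).$$

The number of arithmetic operations is polynomial in $I,T,t$.

In this model $\lambda_{\mathbf i}\asymp F$. If the detection probabilities are bounded below, Lemma 3.2 gives $B=O(1)$ and $\varepsilon=e^{-\Omega(F)}$.

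## 6. Conclusion

Highest-order odds ratios retain the latent structure of a low-rank tensor. This makes UC-TC possible without attributes, under detection factors that are otherwise unrestricted.

**Limitations.** Row scalings need outside information. A systematic $K$-way interaction in log-detection acts as additional bias in (3). The constants in Theorem 4.4 come from compactness, and that theorem concerns a global minimizer. The algorithm covers only third-order tensors with random factors, and it reaches neither the rank threshold of Theorem 4.3 nor the sample size of Theorem 4.4. No experiments are reported.

## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 2009.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

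Bartlett, M. Contingency table interactions. *J. Roy. Statist. Soc. Suppl.*, 2, 1935.

Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Franklin, J. and Lorenz, J. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 114/115, 1989.

Fu, X., Seo, E., Clarke, J., and Hutchinson, R. Link prediction under imperfect detection: Collaborative filtering for ecological networks. *IEEE TKDE*, 33, 2021.

Hagenaars, J. Latent structure models with direct effects between indicators. *Sociol. Methods Res.*, 16, 1988.

Ibrahim, S., Fu, X., Hutchinson, R., and Seo, E. Under-counted tensor completion with neural incorporation of attributes. *ICML*, 2023.

Kruskal, J. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 18, 1977.

Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

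Nguyen, T., Ibrahim, S., Hutchinson, R., and Fu, X. Under-counted matrix completion without detection features. *ICASSP*, 2025.

Rosenlicht, M. Toroidal algebraic groups. *Proc. AMS*, 12, 1961.

Stanghellini, E. and Vantaggi, B. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 19, 2013.

Tanigawa, S. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory B*, 113, 2015.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Zhang, A., Wei, T., Guerrero, M., and Uribe, C. Sparse network inference under imperfect detection and its application to ecological networks. arXiv:2604.18820, 2026.

---

# Supplementary Material

## A. Notation

We write $|\cdot|$ for the unnormalized Euclidean norm of a coefficient vector, and $\|\cdot\|_p$ for the averaged $L^p$ norm. Operator norms and contractions refer to the averaged inner products. Constants $C,c$ may change between lines.

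## B. Proof of Lemma 3.2

For $Y\sim\mathsf{Poisson}(\mu)$ we have $\mathbb E\psi(Y)=e^{-\mu}\sum_j\psi(j)\mu^j/j!$. Approximating $e^\mu\log\mu$ uniformly by a polynomial gives a finitely supported $\psi$. This proves the first claim.

Let $h_j=\sum_{l\le j}1/l$. Then

$$\frac{d}{d\mu}\mathbb Eh_Y=\mathbb E\frac1{Y+1}=\frac{1-e^{-\mu}}\mu .$$

Hence $\mathbb Eh_Y=\log\mu+\mathrm{const}+O(e^{-\mu})$ for $\mu\ge1$. Take $\psi(j)=h_{\bar j}-\log\mu_-$, where $\bar j$ is $j$ clipped to $[\lfloor\mu_-/2\rfloor,\lceil2\mu_+\rceil]$. This gives the bound on $B$. Clipping changes the mean by at most $\mathbb E|Y-\mu|\mathbf 1\{Y\notin[\mu/2,2\mu]\}\le Ce^{-c\mu}$. ∎

## C. Proof of Theorem 4.3

Label the columns $0,\dots,r$, where $r=F-1$. Given a base cell $\mathbf b$, define the *reduced coordinates* of zero-free factors by

$$\pi_f=\frac{R_f(\mathbf b)}{R_0(\mathbf b)},\qquad t_{k,i,f}=\frac{U_k(i,f)U_k(b_k,0)}{U_k(b_k,f)U_k(i,0)}\qquad(f\ge1,\ i\ne b_k).$$

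There are $rD_I$ of them, and they vary freely over nonzero values. The odds ratios are rational functions of them over $\mathbb Q$.

We first prove local identifiability on subarrays of side $I-1$. We then use this redundancy to obtain global identifiability, in the spirit of Tanigawa's (2015) theorem for graph rigidity.

### C.1. Local Identifiability

We use Theorem 1.1 of Blomenhofer and Casarotti (2023), together with Terracini's lemma, in the following form. *If $r\le m^K/D_m-D_m$, the tangent spaces at $r$ general rank-one tensors of side $m$ form a direct sum.*

**Lemma C.1.** Assume (5). For generic factors of side $m+2$, each reduced coordinate is algebraic over the field generated by the odds ratios.

*Proof.* By the Jacobian criterion, it suffices to find a point where some odds ratios are defined and their logarithmic differentials have rank $rD_{m+2}=rD_m+2Kr$.

Index each mode by $\{p,q\}\cup[m]$. Let rows $p$ and $q$ be the unit vectors $e_0$ and $e_1$. On the rows in $[m]$, let column $0$ equal one and let the other columns be generic. Vary those generic entries. Also vary $U_k(p,f)$ for $f\ne0$ with velocity $a_{k,f}$, and $U_k(q,f)$ for $f\ne1$ with velocity $b_{k,f}$. Suppose that the differentials used below vanish.

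*The rows $p,q$.* Fix $k$. Let $V_f$ be the product of the $f$th columns in the other modes, restricted to $[m]^{K-1}$. Thus $V_0=1$. On the slices $i_k=p$ and $i_k=q$, the tensor $\dot\Lambda/\Lambda$ equals, respectively,

$$\sum_{f\ne0}a_{k,f}V_f\qquad\text{and}\qquad\dot V_1/V_1+\sum_{f\ne1}b_{k,f}V_f/V_1 .$$

Their $(K-1)$-fold mixed differences agree. The term $\dot V_1/V_1$ is a sum of functions of one index, so it drops out because $K-1\ge2$.

We claim that the mixed differences of the $2r$ tensors $V_f$ ($f\ne0$) and $V_f/V_1$ ($f\ne1$) are linearly independent. This is a Zariski-open condition, so one example suffices.

Anchor the differences at $(m,\dots,m)$. Up to a common sign, a product $\prod_lh_l(j_l)$ then maps to $\prod_l(h_l(j_l)-h_l(m))$. By (5), the grid $[m-1]^{K-1}$ contains $r$ disjoint pairs of cells, each pair differing only in its first index. Let $V_2,\dots,V_r$ be the indicators of $r-1$ such pairs, and let $V_1=\prod_lj_l$.

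For $f\ge2$, the images of $V_f$ and $V_f/V_1$ span all functions supported on the corresponding pair. On the unused pair, the images of $V_1$ and $1/V_1$ are nonzero, and their ratio $\pm\prod_l(mj_l)$ differs between the two cells. This proves the claim. Hence $a=b=0$.

*The remaining rows.* Use the cubes spanned by $(p,\dots,p)$ and $\mathbf i\in[m]^K$. At each vertex other than $\mathbf i$, we now have $\Lambda=1$ and $\dot\Lambda=0$. Thus $\sum_{f\ge1}\dot R_f=0$ on $[m]^K$. The cited theorem gives $\dot R_f=0$ there for every $f$.

The map from our variations to $(a,b,(\dot R_f)_f)$ has rank $2Kr+rD_m$. We have shown that its kernel contains the kernel of the chosen differentials, which proves the lemma. ∎

### C.2. A Functional Equation

**Lemma C.2.** Let $X_1,\dots,X_K$ be smooth irreducible affine varieties over an algebraically closed field $\Bbbk\subseteq\mathbb C$. On each $X_k$, let $(x_{k,f})_f$ and $(x'_{k,f})_f$ each be a linearly independent family of $F$ nowhere-zero regular functions. For nonzero constants $\pi_f,\pi'_f$, put

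$$P=\sum_f\pi_f\prod_kx_{k,f},\qquad P'=\sum_f\pi'_f\prod_kx'_{k,f}.$$

Suppose that $P'/P$ is a product of rational functions that each ignore some $X_k$. Then the terms of $P'$ are, in some order, the terms of $P$ multiplied by $P'/P$.

*Proof.* Call a prime divisor of $\prod_kX_k$ *vertical* if it has the form $W\times X_k$ for some $k$. By hypothesis, $P'/P$ has order zero along every nonvertical prime divisor.

On any fiber $\{w\}\times X_k$, the function $P$ is a combination of the $x_{k,f}$ with nonzero coefficients. It therefore does not vanish identically there. The same holds for $P'$. So $P'/P$ also has order zero along every vertical prime divisor. By smoothness, it is a unit.

Rosenlicht's (1961) theorem states that a unit on a product of irreducible varieties is a product of units on the factors. Writing $P'/P=\prod_kh_k$ gives

$$P'=\sum_f\pi_f\prod_k(h_kx_{k,f}).$$

This is a second decomposition of $P'$ with linearly independent factors in every mode. Since $K\ge3$, such a decomposition is unique up to the order of its terms (Kruskal, 1977). ∎

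### C.3. Global Identifiability

**The competitor is generic.** Apply Lemma C.1 to the subarrays of side $I-1$ that contain $\mathbf b$. It follows that the odds ratios of $\Lambda(U)$ generate a field of transcendence degree $rD_I$.

Rescale the rows of $U'$ by numbers algebraically independent over $\mathbb Q(U')$. This preserves the odds ratios. The $D_I$ entries of $\Lambda(U')$ on the fibers through $\mathbf b$ become algebraically independent over the field of odds ratios. Hence $(R'_0,\dots,R'_r)$ has transcendence degree at least $FD_I$.

This tuple lies in the product of $F$ rank-one cones, an irreducible variety of dimension $FD_I$ over $\mathbb Q$. It is therefore a generic point of that variety. In particular, $U'$ is zero-free, and its reduced coordinates are algebraically independent for every base cell.

**Its rows depend on the corresponding true rows.** Lemma C.1 now applies to $U'$. On any subarray of side $I-1$ containing $\mathbf b$, the reduced coordinates of $U'$ are algebraic over those of $U$ on that subarray.

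For subsets of an algebraically independent set, the intersection of their algebraic closures is the algebraic closure of their intersection. Intersecting over subarrays gives

$$\pi'_f\in\Bbbk:=\overline{\mathbb Q(\pi)},\qquad t'_{k,i,f}\in\overline{\Bbbk(t_{k,i,1},\dots,t_{k,i,r})}.$$

Transcendence degrees also give $\overline{\mathbb Q(\pi')}=\Bbbk$.

**The terms match at each cell.** Fix $\mathbf i$, and choose $\mathbf b$ differing from it in every mode. Set $x_{k,f}=t_{k,i_k,f}$ and $x_{k,0}=\pi_0=1$, and likewise with primes.

Choose a smooth affine variety $X_k$ with function field $\Bbbk(x_k,x'_k)$ on which all these functions are units. It has dimension $r$. Our tuple is a point of the irreducible variety $\prod_kX_k$ with transcendence degree $Kr$ over $\Bbbk$, so it is a generic point. Equality of the odds ratios on the cube $(\mathbf b,\mathbf i)$ is therefore an identity of rational functions on $\prod_kX_k$.

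Every vertex other than $\mathbf i$ contributes a function that ignores some $X_k$. Both families $x_k$ and $x'_k$ are linearly independent over $\Bbbk$. Lemma C.2 gives a permutation $\sigma_{\mathbf i}$ for which $R'_{\sigma_{\mathbf i}(f)}(\mathbf i)/R_f(\mathbf i)$ does not depend on $f$.

**The permutation is constant.** Fix distinct columns $a,a'$. The rank-one tensor $V=R'_a/R'_{a'}$ satisfies $V(\mathbf i)=R_f(\mathbf i)/R_g(\mathbf i)$, where $(f,g)=(\sigma_{\mathbf i}^{-1}a,\sigma_{\mathbf i}^{-1}a')$.

Let $\mathbf i,\mathbf j$ differ in one mode. Change their common index in another mode $k$ to obtain $\mathbf i',\mathbf j'$. Then

$$V(\mathbf i)V(\mathbf j')=V(\mathbf j)V(\mathbf i')$$

is an identity of Laurent monomials in independent variables. The row $U_k(i_k,:)$ occurs only through $V(\mathbf i)$ on the left and $V(\mathbf j)$ on the right. So both cells have the same pair $(f,g)$. Thus $\sigma_{\mathbf i}$ is constant, and $U'\sim U$. This proves (a).

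For (b), $\Pi\log\Lambda$ is an analytic map from the $rD_I$ positive reduced coordinates to a space of dimension $(I-1)^K$. Almost everywhere its rank is locally constant, so its fibers there have positive dimension. An equivalence class contains at most $F!$ points. For any $U'$ in the fiber, $M/\Lambda(U')$ is a product of positive tensors that each ignore a mode. Scaling up $U'$ lets us take all of them at most one. ∎

## D. Proof of Theorem 4.4

**Lemma D.1 (Stability).** With probability at least $1-Ce^{-cI}$, the following holds for every feasible $\theta'$. Put $\eta=\|\Pi(\ell(\Theta')-\ell(\Theta))\|$. After permuting components and adding constant vectors with sum zero to the $\theta'_k$,

$$\sum_k\|\theta'_k-\theta_k\|\le C\eta,\qquad|\theta'_k(i)|\le2K\rho .$$

*Proof.* We construct a fixed finite template and average over its approximate copies among the rows.

*Locating one row.* Fix $k$. Given pairs $t=(t_l^0,t_l^1)_{l\ne k}$ in the interiors of the supports, define

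$$\Delta_t(x)=\sum_{\epsilon\in\{0,1\}^{K-1}}(-1)^{\sum_l\epsilon_l}\,\ell\Big(x+\sum_{l\ne k}t_l^{\epsilon_l}\Big).$$

We claim that some finite family of such $t$ satisfies

$$\max_t|\Delta_t(x')-\Delta_t(x)|\ge c|x'-x|\quad\text{whenever }|x|,|x'|\le2K\rho,\tag{9}$$

and that this persists under small perturbations of the family.

For a unit vector $v\in\mathbb H$, consider the function on $\mathbb H$

$$h(s)=\int_0^1\langle v,\nabla\ell(x+\tau(x'-x)+s)\rangle\,d\tau .$$

It is bounded and analytic. It tends to $v_f$ as $s\to\infty$ along the projection of $e_f$, so it is not constant. If its mixed differences vanished for all admissible $t$, its derivatives of order $K-1$ would vanish on an open set. It would then be a bounded polynomial, a contradiction.

Thus each triple $(x,x',v)$ has some $t$ with a nonzero mixed difference. Compactness gives a finite family and a uniform lower bound, stable under perturbation. Taking $v=(x'-x)/|x'-x|$ proves (9).

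*The template.* Collect these points over all $k$. Add interior points until every mode has the same number $I_0$ of points and (5) holds for side $I_0$. Perturb them so that they come from generic factors. Let $\bar\Theta$ be the resulting array.

Let $\Phi$ map an additive $\mathbb H$-valued array of side $I_0$ to the mixed differences of its image under $\ell$. By Appendix C, $\Phi$ is an immersion at $\bar\Theta$, and its fiber there consists of the permutations of $\bar\Theta$. Consequently,

$$\min_\sigma|\Xi-\sigma\Xi'|\le C|\Phi(\Xi)-\Phi(\Xi')|\tag{10}$$

for all $\Xi$ near $\bar\Theta$ and all $\Xi'$ with entries of norm at most $K\rho$. Indeed, an immersion is locally bi-Lipschitz, which handles $\Xi'$ near the fiber. Compactness handles the remaining $\Xi'$.

*Averaging.* With probability at least $1-Ce^{-cI}$, a small fixed ball around each template point contains at least $cI$ rows. Choose an *anchor* uniformly from each ball, independently.

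Let $\eta_0$ be the largest absolute mixed difference of $\ell(\Theta')-\ell(\Theta)$ on anchor cubes. Let $\eta_{k,i}$ be the largest on cubes that pair index $i$ with the first anchor of mode $k$ and use anchors elsewhere. When $i$ is uniform, each of these nondegenerate cubes has bounded density relative to a uniform cube. By (1), some choice of anchors satisfies

$$\eta_0^2+\frac1I\sum_{k,i}\eta_{k,i}^2\le C\eta^2.$$

By (10), the two anchor arrays agree within $C\eta$ after a permutation. Shift $\theta'_1,\dots,\theta'_{K-1}$ to match their first anchors, and compensate in mode $K$. All anchor rows then agree within $C\eta$, and all rows have norm at most $2K\rho$. Since $\ell$ is Lipschitz, (9) gives $|\theta'_k(i)-\theta_k(i)|\le C(\eta_{k,i}+\eta)$. Square and average. ∎

**Bounding the noise.** Put $N=Z-\mathbb EZ$ and $\delta=\sqrt{I/T}$. For any fixed tensor $X$, Bernstein's inequality gives

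$$|\langle N,X\rangle|\le CB\big(\|X\|\sqrt{u/T}+\|X\|_\infty u/T\big)\tag{11}$$

with probability at least $1-2e^{-u}$.

Equip mode $k$ with the norm $\max(\|h\|_\infty,\|h\|/\delta)$, and the other modes with the sup norm. Each unit ball has a $1/(2K)$-net of size at most $(1+4K)^I$. The norm of a multilinear form is at most twice its maximum over these nets. Apply (11) with $u=CI$. With probability at least $1-Ce^{-I}$, for all $k$ and all vectors $h_l$,

$$\Big|\Big\langle N,\prod_lh_l\Big\rangle\Big|\le CB\big(\delta\|h_k\|+\delta^2\|h_k\|_\infty\big)\prod_{l\ne k}\|h_l\|_\infty.\tag{12}$$

This extends to complex vectors after changing $C$.

Align $\widehat\theta$ as in Lemma D.1. Put $X=\ell(\widehat\Theta)-\ell(\Theta)$ and $\eta=\|\Pi X\|$. Then

$$X(\mathbf i)=\sum_{k,f}(\widehat\theta_{k,f}-\theta_{k,f})(i_k)\int_0^1\partial_f\ell\big((1-\tau)\Theta(\mathbf i)+\tau\widehat\Theta(\mathbf i)\big)\,d\tau .$$

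On the ball of radius $K\rho$, $\partial_f\ell$ is the Fourier transform of a finite complex measure, as one sees by applying a smooth cutoff. The exponential of an additive array is a product tensor. Also, $\Pi$ acts on a product tensor by centering each factor. Therefore (12) and Lemma D.1 give

$$|\langle N,\Pi X\rangle|\le CB(\delta\eta+\delta^2).$$

Optimality in (4), together with (3), yields $\eta^2\le2\varepsilon\eta+CB(\delta\eta+\delta^2)$. Hence $\eta\le C(B\delta+\varepsilon)$, and Lemma D.1 finishes the proof. ∎

## E. Proof of Theorem 5.1

Here $\lesssim$ hides constants depending on $\nu$ and fixed powers of $\log I$. "Close" means $L$-close with $L\lesssim1$. The lower bound on $F$ makes every quantity $\lesssim F^{-1/2}$ small. We call errors of size $F^{O(1)}I^{-1/3}$ *negligible*. Choosing $c$ small makes each one at most $F^{-10}$. Write $H=\Pi\log\Lambda$.

### E.1. The Reference Point

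Center the columns at their empirical means. Rescale them so that $\|y_f\|=\|z_f\|=1$ and

$$\frac{\Lambda}{\operatorname{mean}\Lambda}=1+Q=\frac1F\sum_f(\bar u_f+x_f)(\bar v_f+y_f)(\bar w_f+z_f).$$

Call this parameter $\omega$. Below, unadorned symbols refer to it. Hoeffding's inequality gives the following with probability $1-o(1)$.

- All entries are $O(1)$, and $s_f:=\|x_f\|\asymp1$.
- $\|Q\|_\infty\le C\sqrt{(\log I)/F}$. The same bound follows for $G$ and $S$, which are obtained from $Q$ by averaging and subtracting.
- In each mode, the empirical moments of degree at most four are within $O(I^{-1/3})$ of those of independent, bounded, centered variables.

In particular, $1$, the $x_f$, and the $x_fx_g$ with $f<g$ are orthogonal up to negligible errors. The fourth-moment bound for independent sums gives, in all modes,

$$\Big\|\sum_f\xi_fx_f\Big\|_4+\Big\|\sum_f\xi_fx_fy_f\Big\|_4+\Big\|\sum_f\xi_fx_fy_fz_f\Big\|_4\le C|\xi|.\tag{13}$$

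Hence $\|Q\|_4+\|S\|_4\le CF^{-1/2}$.

Let $\Pi_1$ be the orthogonal projection onto sums of functions of one index. Its norm on $L^\infty$ is at most $5$. The map

$$\varphi\mapsto-\Pi_1\big[e^\varphi(1+Q)-1-\varphi\big]$$

is a contraction of the set of additive tensors with $\|\varphi\|_\infty\le10\|Q\|_\infty$. At its fixed point, all one-way averages of $e^\varphi(1+Q)$ equal one.

Absorb $e^\varphi$ into the rows, obtaining $\omega^*$. Every entry changes by $\lesssim F^{-1/2}$, so $\omega^*$ is close to $\omega$. Moreover $e^\varphi(1+Q)=1+S^*$, and therefore $\Psi(\omega^*)=H$.

### E.2. The Derivative

Split a direction $\delta$ into its centered vectors $\delta_c$ and its means $\delta_m$. Put

$$|\delta_c|^2=\sum_f(\|\dot x_f\|^2+\|\dot y_f\|^2+\|\dot z_f\|^2),\qquad[\delta]=F^{-1}|\delta_c|+F^{-3/2}|\delta_m|.$$

Write $\dot S=\dot S_c+\dot S_m$ accordingly. At the reference point, define

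$$\mathcal J\delta=\dot G-\Pi(S\dot S_m).$$

**Lemma E.1.** If $\omega'$ is close to $\omega$, then:

(a) $\|S'\|_\infty+\|G'\|_\infty\lesssim F^{-1/2}$ and $\|S'-S\|_4+\|G'-G\|_4\lesssim F^{-1}$.

(b) $\|\sum_f\xi_fx'_f\|\lesssim|\xi|$ and $\|\sum_f\xi_f(x'_fy'_f-x_fy_f)\|\lesssim F^{-1/2}|\xi|$, in all modes. This uses only the first bound in (6).

(c) $\|\dot G'-\dot G\|\lesssim F^{-3/2}|\delta_c|$ and $\|D\Psi(\omega')\delta-\mathcal J\delta\|\lesssim F^{-1/2}[\delta]$.

*Proof.* For (a), expand multilinearly in $\omega'-\omega$. A term with one difference has sup norm $\lesssim F^{-1/2}$ by Cauchy–Schwarz. Fixing the index of that difference and applying (13) bounds its $L^4$ norm by $\lesssim F^{-1}$. Terms with at least two differences are $\lesssim F^{-1}$ pointwise.

For (b), the matrix with columns $x'_f-x_f$ has Hilbert–Schmidt norm $\lesssim1$. This gives the first bound. The second follows from

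$$\Big\|\sum_f\xi_f\,p_f\otimes q_f\Big\|\le\max_f\|p_f\|\cdot\|[q_1,\dots,q_F]\|_{\rm op}\,|\xi|.$$

For (c), apply (b), slice by slice where needed. This gives the bound on $\dot G'-\dot G$, together with

$$\|\dot S'_c\|\lesssim\frac{|\delta_c|}F,\qquad\|\dot S'_m\|\lesssim\frac{|\delta_m|}F,\qquad\|\dot S'_m-\dot S_m\|\lesssim\frac{|\delta_m|}{F^{3/2}}.$$

The derivative is

$$D\Psi(\omega')\delta=\dot G'-\Pi(S'\dot S'_m)+\Pi\,\frac{S'^2\dot S'_m-S'\dot S'_c}{1+S'}.$$

The last term has norm $\lesssim F^{-1/2}[\delta]$. Finally, by (a) and (13),

$$\|S'\dot S'_m-S\dot S_m\|\le\|S'\|_\infty\|\dot S'_m-\dot S_m\|+\|S'-S\|_4\|\dot S_m\|_4\lesssim F^{-2}|\delta_m|.\qquad∎$$

The means are detected by the test tensors

$$\phi_\xi=\frac1F\sum_{f\ne g}\xi_g\,(x_fy_fz_f)(x_gy_g),\qquad\|\phi_\xi\|\le CF^{-1/2}|\xi|.$$

Put $\kappa_g=s_g^2F^{-1}\sum_{f\ne g}s_f^2\asymp1$. For unit $\xi$ and $\delta$, the following hold up to negligible errors:

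$$\Pi\phi_\xi=\phi_\xi,\qquad\langle\dot G,\phi_\xi\rangle=0,\tag{14}$$

$$\tfrac12\langle S^2,\phi_\xi\rangle=F^{-2}\sum_g\kappa_g\xi_g\bar w_g,\qquad\langle S\dot S_m,\phi_\xi\rangle=F^{-2}\sum_g\kappa_g\xi_g\dot{\bar w}_g.\tag{15}$$

For (14), each term of $\phi_\xi$ is nearly centered in every mode. Each term of $\dot G$ has some $x_h$ in mode one or some $y_h$ in mode two, and these are nearly orthogonal to $x_fx_g$ and $y_fy_g$.

For (15), write $S=F^{-1}\sum_hS_h$ and use the moments of independent variables. The mean of $S_hS_{h'}(x_fy_fz_f)(x_gy_g)$ vanishes unless $\{h,h'\}=\{f,g\}$. In that case it equals $s_f^2s_g^2\bar w_g$. This gives the first identity, and the same computation with $\dot S_m$ gives the second.

**Lemma E.2.** Suppose that $|\langle\dot y_f,y_f\rangle|\lesssim F^{-1/2}\|\dot y_f\|$ for all $f$, and likewise for $z_f$. Then $\|\mathcal J\delta\|\ge c[\delta]$.

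*Proof.* By homogeneity, take $\delta$ of unit norm. Test $\mathcal J\delta$ against $\phi_\xi$ with $\xi$ parallel to $\dot{\bar w}$, and do the same in the other modes. By (14) and (15),

$$F^{-3/2}|\delta_m|\le C\|\mathcal J\delta\|+\text{negligible}.$$

By (13), $\|\dot G\|\le\|\mathcal J\delta\|+CF^{-3/2}|\delta_m|$.

It remains to bound $\dot G$ from below. We have

$$F\dot G=\sum_f\dot x_fy_fz_f+\sum_fx_f\dot y_fz_f+\sum_fx_fy_f\dot z_f.$$

The three squared norms sum to at least $c|\delta_c|^2$. Up to a negligible error, the inner product of the first two sums is

$$\sum_f\langle\dot x_f,x_f\rangle\langle y_f,\dot y_f\rangle,$$

whose absolute value is $\lesssim F^{-1/2}|\delta_c|^2$. The other two inner products obey the same bound. Thus $\|\dot G\|\ge c|\delta_c|/F$, and the lemma follows. ∎

### E.3. Initialization

**Step 1.** The degree-four Taylor polynomial of $\log(1+Q)$ has unfolding rank at most $(F+1)^4$ and uniform error $\lesssim F^{-5/2}$. Applying $\Pi$ does not increase this rank.

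As an operator, each sample contributes a matrix of norm at most $BI^{3/2}$, with both second-moment matrices of norm at most $B^2I^2$. For i.i.d. matrices with such bounds $b$ and $v$, the matrix Bernstein inequality (Tropp, 2012) bounds the deviation of their average by $C(\sqrt{v\log I/T}+b\log I/T)$, with probability $1-o(1)$. The sampling noise therefore has operator norm $\lesssim F^{-9/2}$.

If $X_0$ has rank at most $R$, the best rank-$R$ approximation of $X_0+X_1+X_2$ is within $2\|X_1\|+2\sqrt{2R}\|X_2\|_{\rm op}$ of $X_0$. This follows by expanding its optimality inequality. Hence

$$\|\widetilde H-H\|\le CF^{-2}.\tag{16}$$

**Step 2.** We first show that, for centered unit vectors $\alpha,\beta,\gamma$,

$$|\langle Q^2,\alpha\beta\gamma\rangle|\le CF^{-3/2}.\tag{17}$$

Write $Q=F^{-1}\sum_fQ_f$, where $Q_f$ is a bounded combination of the seven nonconstant square-free monomials in $x_f,y_f,z_f$.

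For $f\ne g$, each term of $\langle Q_fQ_g,\alpha\beta\gamma\rangle$ is a bounded multiple of a product of three coefficients. The first is $\langle\alpha,x_f\rangle$, $\langle\alpha,x_g\rangle$ or $\langle\alpha,x_fx_g\rangle$, and the others are analogous. Both $f$ and $g$ occur. By Bessel's inequality, each coefficient array has bounded Euclidean norm over its own indices. There are two cases.

- If one array has two indices, pair it with another by Cauchy–Schwarz and bound the third by a constant.
- Otherwise, pair the product of two arrays with different indices against the third.

In either case the sum over $(f,g)$ is $O(\sqrt F)$. The terms with $f=g$ sum to $O(1)$, because the centered $x_f^2$ are also nearly orthogonal. This proves (17).

Now $H=G-\frac12\Pi Q^2+O(\|Q\|_\infty^3)$. After a negligible orthonormalization of the vectors $x_f/s_f$, $y_f$ and $z_f$, we obtain

$$F\widetilde H=\sum_fs_f\,e_fe'_fe''_f+N,\qquad\|N\|\le C.$$

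By (16) and (17), the norm of $N$ as a trilinear form is at most $\epsilon_0:=C(\log I)^{3/2}F^{-1/2}$.

Fix $f$ and a large constant $C_1$. With probability $F^{-O(1)}$, the Gaussian vector has $e''_f$-coordinate at least $C_1\sqrt{\log F}$. Independently, with probability at least $1/2$, the contraction with its remaining part has operator norm at most $C\sqrt{\log F}$. Here we use the maximum of $F$ Gaussians for the diagonal part, and $\|N\|\le C$ with Markov's inequality for $N$. The top singular pair is then within a small constant of $(\pm e_f,\pm e'_f)$.

If two vectors have error at most a small $\tau$, their normalized contraction has error at most $C(\tau^2+\epsilon_0)$. Such a trial therefore ends with error $O(\epsilon_0)$ and is accepted. With probability $1-o(1)$, this happens for every $f$.

Conversely, take any accepted triple. The matrix $\sum_hs_h\langle\gamma,e''_h\rangle e_he'_h$ is within $\lesssim F^{-1/2}$ of $s\,\alpha\beta$ in operator norm. All but one of its singular values are thus $\lesssim F^{-1/2}$. Hence $\alpha,\beta$ are within $\lesssim F^{-1/2}$ of $\pm e_h,\pm e'_h$ for some $h$. The last update gives the same for $\gamma$, and $s>0$ makes the product of the three signs positive.

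So exactly one triple is kept per component. Absorb the signs and the ordering into $\omega$ and $\omega^*$.

**Step 3.** Condition on the first batch. Apply (11) to $X=I\mathbf 1_i\beta_f\gamma_f$, for which $\|X\|=\sqrt I$ and $\|X\|_\infty\le I^2$. With (3) and a union bound, replacing $H_2$ by $H$ changes each entry of $x_f^0$ by $O(1/F)$, with probability $1-o(1)$.

Step 2 then gives $\|x_f^0-x_f\|\lesssim F^{-1/2}$. For the row bound, note that $\|H-G\|_\infty\lesssim F^{-1}$. Thus

$$FH(i,\cdot,\cdot)=\sum_gx_g(i)y_gz_g+X_i,\qquad\|X_i\|\lesssim1.$$

This slice has norm $O(\sqrt F)$. Its coefficients against the $y_fz_f$ are within $\lesssim1$ of $(x_f(i))_f$ in Euclidean norm. By Lemma E.1(b), using $\beta_f\gamma_f$ instead changes them by $\lesssim1$. The other modes are the same, since their normalizations have relative error $\lesssim F^{-1/2}$. So the centered vectors satisfy (6).

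For the means, let $\xi$ be a unit vector and put $\phi^0_\xi=G^0\sum_g\xi_gx_g^0y_g^0$. Apply Lemma E.1 to the estimated vectors with the reference means. Together with (13), it gives

$$\|\phi_\xi^0-\phi_\xi\|\lesssim F^{-1}.$$

Here the diagonal terms omitted from $\phi_\xi$ have total norm $O(1/F)$, by near orthogonality of the $z_g$.

Let $\delta_c$ be the centered part of $\omega^*-\omega^0$, so that $|\delta_c|\lesssim1$. Expand $H=\Pi\log(1+S^*)$ and use (16) and Lemma E.1. This gives

$$\widetilde H-G^0=\dot G-\tfrac12\Pi S^2+X,\qquad\|X\|\lesssim F^{-3/2}.$$

In particular, $\|\widetilde H-G^0\|\lesssim F^{-1}$. By (14) and (15), uniformly over unit $\xi$,

$$\Big|F^2\langle\widetilde H-G^0,\phi^0_\xi\rangle+\sum_g\kappa_g\xi_g\bar w_g\Big|\lesssim1 .$$

The denominator in (7) equals $F\kappa_g$ up to relative error $\lesssim F^{-1/2}$. Therefore $|\bar w^0-\bar w|\lesssim1$, and likewise for the other means. Hence $\omega^0$ is close to $\omega$.

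### E.4. Refinement

Rescale the columns of $\omega^*$, preserving each rank-one term, so that $\langle y_f^*,y_f^0\rangle=\langle z_f^*,z_f^0\rangle=1$. The scale factors differ from one by $\lesssim F^{-1/2}$. Thus $\omega^*\in\mathcal C$ for a suitable $L$. Let $U^*$ be the corresponding factors.

Every point of $\mathcal C$ is close to $\omega$. Any difference $\delta$ of two points of $\mathcal C$ has $\dot y_f\perp y_f^0$ and $\dot z_f\perp z_f^0$, so Lemma E.2 applies. With Lemma E.1(c), we get

$$\|J_0\delta\|\ge c[\delta],\qquad\sup_{\omega'\in\mathcal C}\|(D\Psi(\omega')-J_0)\delta\|\le\tfrac12\|J_0\delta\|.\tag{18}$$

Let $\mathcal P$ be the orthogonal projection onto the range of $J_0$. By (8), $J_0\omega^{t+1}$ is the projection of $\mathcal P(H_3-\Psi(\omega^t))+J_0\omega^t$ onto the convex set $J_0\mathcal C$. This projection is nonexpansive and fixes $J_0\omega^*$. Integrating (18) along the segment from $\omega^t$ to $\omega^*$ gives

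$$\|J_0(\omega^{t+1}-\omega^*)\|\le\tfrac12\|J_0(\omega^t-\omega^*)\|+\|\mathcal P(H_3-H)\|.$$

The last term is zero when $M$ is given. Otherwise, the range of $J_0$ has dimension at most $3IF$ and is independent of the third batch. The noise has variance at most $3B^2/T$ in each unit direction. By (3) and Markov's inequality, the last term is at most $C\eta$ with probability at least $0.95$.

Initially $\|J_0(\omega^0-\omega^*)\|\lesssim F^{-1}$. Hence $[\omega^t-\omega^*]\le C(2^{-t}+\eta)$. The error in the theorem is at most $F[\omega^t-\omega^*]$, which proves the stated bound.

All steps are singular value decompositions, contractions or convex programs of polynomial size. Solving (8) to sufficiently small exponential accuracy takes polynomial time and adds only $O(2^{-t})$ to the error. ∎
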